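# Classifiers Trained to Neural Collapse Learn the Invariants of Unseen Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study why the features of an ordinary classifier allow new classes to be learned from a few examples. Existing explanations through neural collapse are conditional. They assume that the trained network has collapsed and that its complexity is small compared with the number of source classes, and the second assumption fails whenever the class means form a simplex. We instead derive transfer from the training dynamics. We consider an infinitely wide backbone with a finite feature layer and a linear head, trained jointly by gradient flow on inputs that carry high-dimensional noise. Training reaches exact variability collapse by memorizing the noise. We prove that the feature geometry on new classes converges to an explicit limit, built from all class-invariant functions in the kernel space of the backbone and from nothing else. We also give a finite-sample bound with a sharp threshold. For deep ReLU backbones, the one-shot error on new classes tends to zero, with only two samples per source class, whenever the classes lie in distinct level sets of an unknown smooth map. Transfer can fail if the head is frozen at a simplex, or if the noise is removed so that the network cannot collapse.

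## 1 Introduction

A classifier trained once on many classes often yields features on which new classes can be recognized from a single example. This simple recipe performs about as well as methods designed for few-shot learning (Tian et al., 2020; Dhillon et al., 2020), although its objective never refers to new classes.

Galanti, György and Hutter (2022a,b) proposed an explanation based on neural collapse (Papyan et al., 2020). They model the classes as independent draws from a common distribution. They then bound the few-shot error on new classes by the normalized within-class variance of the training features plus complexity terms. One of these terms is of order $\mathcal C(f)B/(\Lambda\sqrt l)$. Here $\mathcal C(f)$ is the product of the Frobenius norms of the layers, $B$ bounds the inputs, $\Lambda$ is the least distance between class means, and $l$ is the number of source classes.

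This leaves two questions open. First, does training produce a network that transfers? Second, what happens under full neural collapse? When the class means form a simplex, the term above is bounded below by a constant (Section 3). The network can then have memorized its classes, and the collapse of its training features says nothing by itself about new ones.

**Contributions.** We answer both questions for wide networks trained to convergence with the square loss or with label-smoothed cross-entropy. We assume nothing about the trained network.

- Gradient flow converges and collapses the training data (Proposition 1).
- The transfer error of the trained features is bounded in terms of any well-clustered feature map in the kernel space of the backbone. The algorithm does not know this map (Theorem 2).
- Under a spectral condition, the learned geometry on new classes converges to an explicit, exactly class-invariant limit (Theorem 3).
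- For deep ReLU networks, the spectral condition holds for every distribution over classes, and the error vanishes whenever a smooth invariant separates the classes. This covers the orbits of an unknown compact group (Corollary 4).
- The threshold in the bound is sharp, and neither the memorization nor the training of the head can be dropped (Theorem 5).

The mechanism is as follows. To send all samples of a class to one point, the backbone must cancel their variation by memorizing their noise. A contrast between source classes that comes from an invariant function needs no memorization, so it is cheap to represent. Gradient flow keeps the head and the backbone balanced, which makes the head small in cheap directions. Since the logits are fixed by the loss, the features must be large in those directions. On a new input the memorized part is inactive, and the magnified invariants dominate.

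### 1.1 Related Work

**Bounds for few-shot transfer.** Besides Galanti et al. (2022a,b), Munn et al. (2024) control collapse through geometric complexity, and Luthra et al. (2026) bound the few-shot error by variances along the decision directions. These results take the geometry of the trained features as an input. Multi-task bounds (Maurer et al., 2016; Du et al., 2021) need the target sample to grow. Among analyses of training, Yoo et al. (2026) describe how unseen classes cluster after one gradient step. Tahir et al. (2024) treat transfer between regression tasks in deep linear networks, and Xue et al. (2024) study how projection heads reweight features. To our knowledge, no earlier result shows that a classifier trained to collapse has vanishing one-shot error on new classes for general class distributions.

**Emergence and limits of collapse.** Jacot et al. (2025) prove collapse on the training set for networks that end in several linear layers. Kornblith et al. (2021) and Hui et al. (2022) give evidence that stronger collapse need not improve transfer. Collapsing the training classes on purpose is the idea behind null-space discriminant analysis, which Zhang et al. (2016) applied to unseen identities.

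**Tools.** Our limiting dynamics come from the tangent kernel (Jacot et al., 2018). Littwin et al. (2021) showed that a finite layer inside an infinitely wide network still learns features. We use the conservation laws of linear networks (Arora et al., 2018) and the fact that imbalance gives convergence (Min et al., 2021). For a one-layer head, the factorization in Lemma 6 appears in Dominé et al. (2025). That high-dimensional directions act as a ridge penalty is familiar from work on benign overfitting (Liang and Rakhlin, 2020; Bartlett et al., 2020). Lemma 8 is a class-level version of the exchangeability argument for leverage scores (see Mourtada and Rosasco, 2022).

### 1.2 Notation

We write $\mu_f(P)$ for the mean of $f$ under a distribution or finite sample $P$, and $\mathrm{Var}_f(P)=\mathbb E_P\|f-\mu_f(P)\|^2$. $\mathrm{Avg}$ denotes an average, $\preceq$ the semidefinite order, and $z^{\otimes2}$ the operator $g\mapsto\langle z,g\rangle z$. The space of zero-sum vectors in $\mathbb R^l$ is $U$, and $J$ is the orthogonal projection onto it. The vectors $Je_1,\dots,Je_l$ form a simplex equiangular tight frame (ETF).

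## 2 Problem Setup

We use the sampling model of Galanti et al. (2022b). A class is a distribution on a space $\mathcal S$ of signals, and $\mathcal D$ is a distribution over classes. The source task has $l\ge2$ independent classes from $\mathcal D$, with $m\ge2$ independent signals $s_{c1},\dots,s_{cm}$ from class $c$. We put $N=lm$. A target task has $k$ further independent classes $P_1,\dots,P_k$, with support sets $S_1,\dots,S_k$ of size $n$. Every input $x$ consists of a signal $s$ and independent noise.

The *transfer error* of a feature map $f$ is the error of the nearest class-center rule on a fresh input $x$ from the first target class, with ties counted as errors:
$$\mathcal L_{\mathcal D}(f)=\Pr\big[\exists c\ne1:\ \|f(x)-\mu_f(S_c)\|\le\|f(x)-\mu_f(S_1)\|\big].$$

**Network architectures.** The classifier is $x\mapsto Wf(x)$. The backbone $f$ takes values in $U$, and the head $W=W_r\cdots W_1$ is a product of $r\ge1$ linear maps on $U$. The usual classifier has $r=1$, and larger $r$ corresponds to a linear projection head. We put
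$$\theta=\frac r{r+1}.$$

The backbone enters through its tangent kernel $\Theta$. For distinct draws $x,x'$ with signals $s,s'$, we assume
$$\Theta(x,x')=K(s,s'),\qquad \Theta(x,x)=K(s,s)+\kappa,\qquad \kappa>0.\tag{1}$$
Here $K$ is a measurable kernel with $K(s,s)\le1$. Its reproducing kernel Hilbert space $\mathcal H$ is separable and contains the constant function $\mathbf 1$. We write $\varphi(s)=K(s,\cdot)$ and $\gamma=\kappa/N$.

The main example is the ReLU backbone $f(x)=W^q\sigma(W^{q-1}\cdots\sigma(W^1x))$ with infinitely wide hidden layers. On unit vectors its tangent kernel is $\vartheta_q(\langle x,x'\rangle)$, normalized so that $\vartheta_q(1)=1$. Let $s$ be a unit vector in $\mathbb R^{d_0}$, let $\xi$ be a uniform unit vector in $\mathbb R^d$, and let $x=(\sqrt\rho\,s,\sqrt{1-\rho}\,\xi)$ for a fixed $\rho\in(0,1)$. As $d\to\infty$, independent noise vectors become orthogonal, and we obtain (1) with
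$$K(s,s')=\vartheta_q(\rho\langle s,s'\rangle),\qquad\kappa=1-\vartheta_q(\rho).\tag{2}$$

**Training.** The loss $\ell(z,c)$ on $U$ is either $\frac12\|z-Je_c\|^2$ or cross-entropy with a fixed label smoothing $\epsilon\in(0,1)$. Both are coercive, have positive definite Hessians, and are minimized at $z=\tau Je_c$. For the square loss $\tau=1$, and for cross-entropy $\tau=\log(1+l(1-\epsilon)/\epsilon)$.

List the source data as $(x_i,y_i)_{i\le N}$. We start from $f=0$ and $W_j=\sqrt\beta I$ with $\beta>0$, and run
$$\dot f(x)=-\sum_i\Theta(x,x_i)\,W^\top\nabla\ell(Wf(x_i),y_i),\qquad \dot W_j=-\nabla_{W_j}\sum_i\ell(Wf(x_i),y_i).\tag{3}$$
These are the usual infinite-width equations for training all layers, with the initial output subtracted. We take them as our model and do not study rates in the width. There is no weight decay and no early stopping. We write $\hat f$ for the limit of $f$, and we measure the initial scale by
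$$b=\beta\,\big(\kappa/(m\tau^2)\big)^{1/(r+1)}.$$

Finally, let $\mathbf K_+$ be the Gram matrix of $K$ on $l+1$ random classes with $m$ signals each. The *effective dimension* is
$$d_{\rm eff}=\big(\mathbb E\,\hat d^{\,r+1}\big)^{1/(r+1)},\qquad \hat d=\operatorname{tr}\mathbf K_+(\mathbf K_++\kappa I)^{-1}.$$

## 3 Neural Collapse

Papyan et al. (2020) describe four properties. The training features concentrate at their class means (NC1). These means approach a simplex ETF (NC2) and align with the class weight vectors $w_c=W^\top Je_c$ (NC3). The classifier comes to agree with the nearest class-center rule (NC4).

**Proposition 1.** *The flow (3) converges, and its limit has the following properties.*

1. *All training inputs of class $c$ have the same feature vector $\mu_c$, and $W\mu_c=\tau Je_c$.*
2. *There are an orthogonal map $O$ and scalars $\alpha,\alpha'>0$ such that both $\mathrm{Avg}_c\|\alpha\mu_c-OJe_c\|^2$ and $\mathrm{Avg}_c\|\alpha'w_c-OJe_c\|^2$ have expectation at most $d_{\rm eff}(1+1/\gamma)^\theta/l$.*

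Thus NC1 and NC4 hold exactly on the training data. For the ReLU kernel (2), $d_{\rm eff}$ is polylogarithmic in $N$, so NC2 and NC3 hold as $l\to\infty$ with $m$ fixed.

The bound of Galanti et al. (2022b) is vacuous for any finite ReLU network with this geometry. Scale the features so that $\alpha=1$. The matrix of class means then has nuclear norm $(1-o(1))l$, and $\Lambda\le\sqrt2+o(1)$. This matrix is also $W^q$ times the matrix of class means of the preceding layer. Since $\|AA'\|_*\le\|A\|_F\|A'\|_F$, its nuclear norm is at most $\mathcal C(f)B\sqrt l$. Hence
$$\frac{\mathcal C(f)B}{\Lambda\sqrt l}\ge\frac1{\sqrt2}-o(1).$$

## 4 Generalization Bounds for Transfer Learning

A *comparator* is any map $f^*$ from $\mathcal S$ to the unit ball of a Euclidean space whose coordinates lie in $\mathcal H$. Its complexity, within-class variance and collision probability are
$$R=\|\mathbf 1\|_{\mathcal H}+\sup_{\|w\|=1}\|\langle w,f^*\rangle\|_{\mathcal H},\qquad v=\mathbb E_{P\sim\mathcal D}\mathrm{Var}_{f^*}(P),$$
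$$\pi(\Lambda)=\Pr\big[\|\mu_{f^*}(P_1)-\mu_{f^*}(P_2)\|<\Lambda\big].$$

**Theorem 2.** *Let $1\le n<m$. For every $\mathcal D$, every comparator with $\kappa R^2\le lm$, and every $\Lambda>0$,*
$$\mathbb E\,\mathcal L_{\mathcal D}(\hat f)\le(k-1)\left(\pi(\Lambda)+\frac{6d_{\rm eff}}l+\frac{8v+128\,d_{\rm eff}\,\eta}{\Lambda^2}\right),$$
*where*
$$\eta=(2b)^r+\Big(4v+\frac{2\kappa R^2}{lm}\Big)^{\theta}.$$

No quantity on the right refers to the trained network. The ratio $v/\Lambda^2$ plays the role of the class-distance normalized variance of Galanti et al., but for a comparator of our choice. The complexity $R$ is measured against the total sample size $lm$, and the bound does not grow with $n$. For an exactly invariant comparator and a small initialization, the last term is of order $d_{\rm eff}R\sqrt{\kappa/(lm)}/\Lambda^2$ when $r=1$. A deeper head moves the exponent of $lm$ from $-1/2$ towards $-1$.

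The next theorem identifies the learned representation. Let $\bar P$ be the law of one signal from a random class, and let $\Sigma=\mathbb E_{\bar P}\,\varphi(s)^{\otimes2}$. The space of centered *invariants* is
$$\mathcal H_0=\{g\in\mathcal H:\ \mu_g(\bar P)=0,\ \mathrm{Var}_g(P)=0\text{ for }\mathcal D\text{-almost every }P\}.$$
Let $\Pi_0$ be the orthogonal projection onto $\mathcal H_0$. Let $\lambda_j$ be the positive eigenvalues of $\Sigma_0=\Pi_0\Sigma\Pi_0$, with eigenfunctions $u_j$ orthonormal in $L^2(\bar P)$. Define
$$f_\infty(s)=\big(\lambda_j^{\theta/2}u_j(s)\big)_j .$$
This map is constant on almost every class. Almost surely, it separates two classes whenever some invariant in $\mathcal H$ does.

**Theorem 3.** *Fix $K$, $\kappa$, $r$, $m\ge2$ and any $\mathcal D$ with $\operatorname{tr}\Sigma^\theta<\infty$. Let $l\to\infty$ with $\beta^{r+1}l/\tau^2\to0$. Then for fresh inputs $x,x'$, from one new class or from two,*
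$$(l/\tau^2)^{1-\theta}\,\|\hat f(x)-\hat f(x')\|^2\longrightarrow\|f_\infty(s)-f_\infty(s')\|^2\quad\text{in }L^1 .$$
*Consequently, for every $n\ge1$,*
$$\limsup_{l\to\infty}\mathbb E\,\mathcal L_{\mathcal D}(\hat f)\le(k-1)\Pr\big[\mu_g(P_1)=\mu_g(P_2)\text{ for all }g\in\mathcal H_0\big].$$

For $r=1$, the learned kernel is thus the spectral square root of the invariant part of $K$. The limit does not depend on $m$, on $\kappa$ or on the loss.

**Corollary 4.** *Consider the ReLU kernel (2) with depth $q\ge3$ and $d_0\ge2$, and let $\beta=1/l$. Then $d_{\rm eff}=O(\log^{d_0}N)$, and Theorem 3 applies to every $\mathcal D$. Suppose further that $1\le n<m$ and that a map $F$ from the signal sphere to a Euclidean unit ball is constant on almost every class.*

1. *If $F$ is $C^\infty$ and almost surely takes different values on two independent classes, then $\mathbb E\,\mathcal L_{\mathcal D}(\hat f)\to0$ as $l\to\infty$ with $m$ fixed.*
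2. *If $F$ is polynomial, with collision probability $\pi$, then for $0<\Lambda\le2$,*
$$\mathbb E\,\mathcal L_{\mathcal D}(\hat f)\le(k-1)\left(\pi(\Lambda)+C\log^{d_0}(lm)\Big(\frac1l+\frac1{\Lambda^2(lm)^\theta}\Big)\right),$$
*where $C$ depends only on $F,q,r,\rho,d_0$ and the loss.*

For example, let each class be an arbitrary distribution on one orbit of an unknown compact subgroup of $O(d_0)$, with two independent classes almost surely on different orbits. Finitely many invariant polynomials separate the orbits of such a group (Weyl, 1939). So two samples per source class suffice for the one-shot error on new orbits to vanish.

For the lower bounds we use a linear example with parameters $M\ge2$ and $v\in[0,1/4]$. A class has a value $u_0$, uniform on $[-\frac12,\frac12]$, and an independent background $\zeta_0$, uniform on the signed basis vectors of $\mathbb R^M$. A signal from this class is $(u,\zeta)$, where $u=u_0\pm\sqrt v$ and $\zeta\in\{0,\zeta_0\}$ are chosen by independent fair coins. The kernel has feature map $\varphi=(1,u,\zeta)/\sqrt3$. Then $d_{\rm eff}\le M+2$, and the comparator $f^*=u$ has variance $v$, complexity $R=2\sqrt3$ and $\pi(\Lambda)\le2\Lambda$.

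**Theorem 5.** *There is a constant $C=C(r)$ with the following property. In the example, let $n=1$, $k\ge2$, $\kappa\le1$ and $l\ge CM\log M$. Then $\mathbb E\,\mathcal L_{\mathcal D}(\hat f)\ge1/10$ in each of these cases:*

- *(a) $\kappa>0$ and $C/M\le\eta\le1$, with $\eta$ computed for $f^*=u$;*
- *(b) $\kappa>0$, $M\ge C$, and the head is frozen at its initial ETF;*
- *(c) $\kappa=0$, $M\ge C$, $r=1$, and the loss is the square loss.*

*Moreover, in the setting of Corollary 4, for every $m\ge2$ and $t\ge2$ there is a $\mathcal D$ for which, as $l\to\infty$, the expected one-shot error is at least $1/8-o(1)$ with a frozen head and at most $(k-1)/t+o(1)$ with a trained head.*

Part (a) shows that the threshold $d_{\rm eff}\,\eta\asymp1$ of Theorem 2 cannot be improved in general. Parts (b) and (c) apply for arbitrarily large $l$ and $m$, even when $v=0$. In that case Theorem 2, with $\kappa>0$ and $\beta=1/l$, gives vanishing error. In (b) the training features form an exact ETF, so the geometry of collapse is not sufficient for transfer. In (c) the backbone is unable to collapse, and appending pure noise to its inputs repairs it.

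## 5 Main Components of the Analysis

The analysis has three steps. We compute the trained metric, compare it with two quadratic forms of the source data, and bound those forms on a new class. The lemmas are proved in Appendices A and B.

### 5.1 The Trained Metric

Let $\bar\varphi_c=\mathrm{Avg}_i\,\varphi(s_{ci})$, and define
$$\hat\Sigma=\mathrm{Avg}_{c,i}\,\varphi(s_{ci})^{\otimes2},\qquad\hat\Sigma_W=\mathrm{Avg}_{c,i}\,(\varphi(s_{ci})-\bar\varphi_c)^{\otimes2},$$
$$Q(z)=\langle z,(\hat\Sigma+\gamma)^{-1}z\rangle,\qquad Q_W(z)=\langle z,(\hat\Sigma_W+\gamma)^{-1}z\rangle .$$
For a contrast $a\in U$, put $|a|^2=\|a\|^2/l$, and let $g_a\in\mathcal H$ minimize
$$\Omega_a(g)=\mathrm{Avg}_{c,i}\,(g(s_{ci})-a_c)^2+\gamma\|g\|^2 .$$
Since $\Omega_a$ is quadratic,
$$\Omega_a(g)=\Omega_a(g_a)+\langle g-g_a,(\hat\Sigma+\gamma)(g-g_a)\rangle.\tag{4}$$

Define a symmetric operator $G$ on $U$ and a linear map $h:\mathcal H\to U$ by
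$$a^\top Ga/l=\Omega_a(g_a),\qquad\langle a,h(z)\rangle=\langle g_a,z\rangle .$$
Let $\mathbf K$ be the Gram matrix of the source signals and $Y$ the $N\times l$ matrix of one-hot labels. The formulas for ridge regression give
$$G=\frac\kappa m\,JY^\top(\mathbf K+\kappa I)^{-1}YJ,\qquad h(\varphi(s))=JY^\top(\mathbf K+\kappa I)^{-1}\big(K(s_i,s)\big)_{i\le N}.\tag{5}$$
Since $0\preceq\mathbf K\preceq NI$, the spectrum of $G$ lies in $[\gamma/(1+\gamma),1]$.

For $t>0$, let $\psi(t)$ be the unique $p>b^r$ with $p(p^{1/r}-b)=t$. Then $\psi$ is increasing, and
$$\psi(t)=t^\theta\big(1-b\,\psi(t)^{-1/r}\big)^{-\theta},\qquad\max(b^r,t^\theta)\le\psi(t)\le(2b)^r+(2t)^\theta.\tag{6}$$
The last inequality follows from the identity by considering whether $\psi(t)\ge(2b)^r$.

**Lemma 6.** *For $z\in\mathcal H$, let*
$$\|z\|_f^2=l\,\langle h(z),\psi(G)^{-1}h(z)\rangle=\max_{a\in U\setminus\{0\}}\frac{\langle g_a,z\rangle^2}{a^\top\psi(G)a/l}.$$
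*For fresh inputs $x_j$ with signals $s_j$ and real numbers $t_j$,*
$$\Big\|\sum_jt_j\hat f(x_j)\Big\|^2=(\tau^2/l)^{1-\theta}\gamma^\theta\,\Big\|\sum_jt_j\varphi(s_j)\Big\|_f^2 .$$

The nearest class-center rule therefore compares distances in $\|\cdot\|_f$. The factor $\psi(G)^{-1}$ magnifies the contrasts that are cheap to fit. With a frozen head this factor is absent.

### 5.2 Bounding the Feature Distances

Fix a comparator. Let $A^*$ be the linear map on $\mathcal H$ with $A^*\varphi(s)=f^*(s)$, and let $\hat v\le1$ be the average empirical variance of $f^*$ within the source classes. Put
$$\hat\varepsilon=\hat v+\gamma R^2,\qquad\hat\eta=(2b)^r+(2\hat\varepsilon)^\theta .$$

**Lemma 7.** *For every $z\in\mathcal H$ with $\langle\mathbf 1,z\rangle=0$,*
$$\|z\|_f^2\le l\,\langle h(z),G^{-1}h(z)\rangle\le Q_W(z),\qquad\|A^*z\|\le\sqrt{\hat\eta}\,\|z\|_f+\sqrt{\hat\varepsilon\,Q(z)}.$$

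We will see that $Q$ is typically of order $d_{\rm eff}$, and that so is $Q_W$ on within-class differences. Squared distances are then at most about $d_{\rm eff}$ within a new class and at least about $\Lambda^2/\eta$ between new classes.

### 5.3 Generalization to New Classes

Draw a new class and $m$ signals $s'_1,\dots,s'_m$ from it, and let $\bar\varphi'=\mathrm{Avg}_i\,\varphi(s'_i)$. Define
$$X=\frac1N\sum_iQ(\varphi(s'_i)),\qquad X^W=\frac1N\sum_iQ_W(\varphi(s'_i)-\bar\varphi').$$

**Lemma 8.** *For $T=X$ and for $T=X^W$,*
$$\mathbb E\min(T,1)\le\frac{2d_{\rm eff}}l,\qquad\mathbb E\big[\hat\eta\min(T,1)\big]\le\frac{2d_{\rm eff}\,\eta}l .$$

The proof uses only the exchangeability of the classes. It involves no uniform convergence, which is why memorization is not an obstacle.

### 5.4 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** By a union bound, it suffices to treat the competing class $c=2$. Draw $m$ signals from each of $P_1$ and $P_2$. The first $n$ form the support sets, and signal $n+1$ of $P_1$ is the signal $s$ of the query. Let $X_1,X_1^W,X_2$ be the variables of Section 5.3 for these two samples.

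Put $z_c=\varphi(s)-\mu_\varphi(S_c)$, so that $\langle\mathbf 1,z_c\rangle=0$. By Lemma 6, an error means $\|z_2\|_f\le\|z_1\|_f$. Since $\hat\varepsilon\le2$ and $\theta\ge1/2$, we have $\hat\varepsilon\le4^\theta(\hat\varepsilon/2)^\theta\le\hat\eta$. By Lemma 7, an error therefore implies
$$\|A^*z_2\|^2\le2\hat\eta\,\big(Q_W(z_1)+Q(z_2)\big).$$

The vector $A^*z_2$ differs from $\mu_{f^*}(P_1)-\mu_{f^*}(P_2)$ by a vector of mean square $(1+1/n)v\le2v$. Hence
$$\Pr\big[\|A^*z_2\|<\Lambda/2\big]\le\pi(\Lambda)+8v/\Lambda^2 .$$
Let $E$ be the event that $X_1,X_1^W,X_2\le1$. By Lemma 8, it fails with probability at most $6d_{\rm eff}/l$. It remains to bound the probability that $E$ holds and $\hat\eta\,(Q_W(z_1)+Q(z_2))\ge\Lambda^2/8$.

Condition on the source data and on the two unordered target samples. This fixes $\hat\eta$ and $E$, and leaves the order of each sample uniformly random. By convexity, and by the identity
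$$\mathrm{Avg}_{i\ne j}\,(\varphi_i-\varphi_j)^{\otimes2}=\frac2{m-1}\sum_i(\varphi_i-\bar\varphi)^{\otimes2},$$
the conditional mean of $Q_W(z_1)$ is at most $2NX_1^W/(m-1)\le4lX_1^W$. Also by convexity, the conditional mean of $Q(z_2)$ is at most $2l(X_1+X_2)$. Markov's inequality and Lemma 8 bound the remaining probability by
$$\frac{8l}{\Lambda^2}\,\mathbb E\big[\hat\eta\,(4X_1^W+2X_1+2X_2)\,\mathbb I[E]\big]\le\frac{128\,d_{\rm eff}\,\eta}{\Lambda^2}.\qquad\blacksquare$$

**Proof of Theorem 3.** Let $z=\varphi(s)-\varphi(s')$, so that $\|z\|\le2$. By Lemma 6, we must find the limit of $\gamma^\theta\|z\|_f^2$.

We have $b^{r+1}/\gamma=\beta^{r+1}l/\tau^2\to0$. By (6), $\psi(t)=(1+o(1))t^\theta$ uniformly for $t\ge\gamma/(1+\gamma)$, so we may replace $\psi(G)$ by $G^\theta$. The identity $y^{-\theta}=c_\theta\int_0^\infty t^{-\theta}(y+t)^{-1}dt$, with $c_\theta=\sin(\pi\theta)/\pi$, gives
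$$\gamma^\theta l\,\langle h(z),G^{-\theta}h(z)\rangle=c_\theta\int_0^\infty t^{-\theta}I_l(t)\,dt,\tag{7}$$
where
$$I_l(t)=l\,\langle h(z),(G/\gamma+t)^{-1}h(z)\rangle=\max_{a\in U}\Big\{2\langle g_a,z\rangle-\frac{\Omega_a(g_a)}\gamma-t|a|^2\Big\}.$$
Write $\bar g$ for the mean of $g$ over the source signals. Since $a$ is centered, and by (4) with $g=0$,
$$\Omega_a(g_a)\ge\gamma\|g_a\|^2+\langle g_a,\hat\Sigma_Wg_a\rangle+\bar g_a^{\,2},\qquad|a|^2\ge\langle g_a,(\hat\Sigma+\gamma)g_a\rangle.\tag{8}$$

*An integrable bound.* By (8), we have $0\le I_l(t)\le4$ and
$$I_l(t)\le t^{-1}\langle z,(\hat\Sigma+\gamma+1/t)^{-1}z\rangle .$$
For $\lambda\ge\gamma$, let
$$T=\Big\langle\varphi(s),\Big(\sum_c\varphi(s_{c1})^{\otimes2}+N\lambda\Big)^{-1}\varphi(s)\Big\rangle\le\frac1\kappa .$$
Let $V$ be the sum of $\varphi^{\otimes2}$ over the i.i.d. signals $s,s_{11},\dots,s_{l1}$. Then $T/(1+T)=\langle\varphi(s),(V+N\lambda)^{-1}\varphi(s)\rangle$. Exchangeability, Jensen's inequality and $N\ge l+1$ give
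$$\mathbb E\frac T{1+T}=\frac{\mathbb E\operatorname{tr}V(V+N\lambda)^{-1}}{l+1}\le\frac{\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}}l .$$
Also $\langle\varphi(s),(\hat\Sigma+\lambda)^{-1}\varphi(s)\rangle\le NT$. The same holds for $s'$, so with $C_0=4m(1+1/\kappa)$,
$$\mathbb E\langle z,(\hat\Sigma+\lambda)^{-1}z\rangle\le C_0\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}.$$
It follows that
$$\mathbb E\,I_l(t)\le C_0\operatorname{tr}\Sigma(I+t\Sigma)^{-1},\qquad\mathbb E\,\gamma Q(z)\to0.\tag{9}$$
The integral of the first bound against $c_\theta t^{-\theta}$ is $C_0\operatorname{tr}\Sigma^\theta<\infty$.

*The limit for fixed $t$.* Take the source tasks to be initial segments of one infinite sequence of classes. Let $\Sigma_W$ be the mean within-class covariance of $\varphi$. Almost surely, $\hat\Sigma\to\Sigma$, $\hat\Sigma_W\to(1-1/m)\Sigma_W$ and $\mathrm{Avg}_c\,\bar\varphi_c\to\mu_\varphi(\bar P)$ in norm. The quantity $\gamma Q(z)=\kappa\langle z,(N\hat\Sigma+\kappa)^{-1}z\rangle$ is nonincreasing in $l$, so by (9) it tends to zero almost surely. We claim that almost surely
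$$I_l(t)\to I(t):=\max_{g\in\mathcal H_0}\big\{2\langle g,z\rangle-\|g\|^2-t\langle g,\Sigma g\rangle\big\}.$$

For the upper bound, let $g_l=g_a$ for a maximizing $a$. Since $I_l(t)\ge0$, (8) gives $\|g_l\|\le4$ and $\langle g_l,\hat\Sigma_Wg_l\rangle+\bar g_l^{\,2}\le4\gamma$. Every weak limit point of $(g_l)$ therefore lies in $\mathcal H_0$. Moreover,
$$I_l(t)\le2\langle g_l,z\rangle-\|g_l\|^2-t\langle g_l,\hat\Sigma g_l\rangle .$$
Weak lower semicontinuity of the two quadratic terms gives $\limsup I_l(t)\le I(t)$.

For the lower bound, note that $\Pi_0\Sigma_W\Pi_0=0$. So almost surely every $g\in\mathcal H_0$ is constant on each source class. Given such a $g$, put $g'=g-\bar g\mathbf 1$ and $a_c=g'(s_{c1})$. Then $a\in U$, $\Omega_a(g')=\gamma\|g'\|^2$ and $|a|^2\le\langle g,\hat\Sigma g\rangle$. By (4) and the Cauchy–Schwarz inequality,
$$I_l(t)\ge2\langle g,z\rangle-2\|g'\|\sqrt{\gamma Q(z)}-\|g'\|^2-t\langle g,\hat\Sigma g\rangle .$$
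Since $g'\to g$, the claim follows.

*Conclusion.* Functions in $\mathcal H_0\cap\ker\Sigma_0$ vanish $\bar P$-almost everywhere. Diagonalizing $\Sigma_0$ thus gives
$$I(t)=\sum_j\frac{\lambda_j\,(u_j(s)-u_j(s'))^2}{1+t\lambda_j},\qquad c_\theta\int_0^\infty t^{-\theta}I(t)\,dt=\|f_\infty(s)-f_\infty(s')\|^2 .$$
Bounded convergence gives $\mathbb E|I_l(t)-I(t)|\to0$ for each $t$. By Fatou's lemma, $I(t)$ also satisfies the bound in (9). Dominated convergence in (7) now proves convergence in $L^1$.

Finally, the squared distance from a query to an empirical center is a linear combination of pairwise squared distances. After rescaling, the distance to the correct center tends to zero in probability. The distance to another center has a positive limit whenever an invariant separates the two classes. A union bound completes the proof. $\blacksquare$

## 6 Conclusions

We have shown that ordinary classifier training, continued until the training data collapse, produces features that transfer from a single example. This happens in a regime where the norm-based bound is vacuous. It supports the view of Galanti et al. (2022b) that collapse is responsible for few-shot transfer, and it supplies a mechanism: collapse makes non-invariant features expensive, and a trained head converts this cost into feature scale.

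The results have three limitations. The backbone is described by its tangent kernel, with noise of unbounded dimension. The bound needs the number of classes to exceed the effective dimension, and our estimate of that dimension for ReLU networks is exponential in $d_0$. Cross-entropy without label smoothing has no finite minimizer and is not covered.

## Appendix A. Proofs of Lemma 6 and Proposition 1

**Convergence.** Put $\phi(x_i)=(\varphi(s_i),\sqrt\kappa\,e_i)\in\mathcal H\oplus\mathbb R^N$ for training inputs, and $\phi(x)=(\varphi(s),0)$ for fresh ones. Then $f=A\phi$, where the linear map $A$ starts at zero and vanishes on the orthogonal complement of the vectors $\phi(x_i)$. The equations (3) are the finite-dimensional gradient flow of
$$\mathcal E=\sum_i\big(\ell(WA\phi(x_i),y_i)-\min\ell\big).$$

Differentiation shows that $W_1^\top W_1-AA^\top$ and $W_{j+1}^\top W_{j+1}-W_jW_j^\top$ are constant in time. They therefore equal $\beta I$ and $0$. With $D=W_1^\top W_1$, induction over the layers gives
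$$W^\top W=D^r,\qquad AA^\top=D-\beta I,\qquad D\succeq\beta I.\tag{10}$$

The logits stay in a compact convex sublevel set, on which $\ell$ is strongly convex. So $\sum_i\|\nabla\ell_i\|^2\ge c\,\mathcal E$ along the flow, for some $c>0$. The Gram matrix of the $\phi(x_i)$ is at least $\kappa I$, and hence
$$\|\nabla\mathcal E\|^2\ge\|\nabla_A\mathcal E\|^2\ge\beta^r\kappa c\,\mathcal E .$$
Thus $\mathcal E$ decays exponentially, and $-\frac d{dt}\sqrt{\mathcal E}\ge\frac12\sqrt{\beta^r\kappa c}\,\|\nabla\mathcal E\|$. The trajectory has finite length, so it converges to a point with $\mathcal E=0$. Since $W$ is invertible by (10), part 1 of Proposition 1 holds with $\mu_c=\tau W^{-1}Je_c$.

**The limit.** The map $Z=WA$ sends $\phi(x_i)$ to $\tau Je_{y_i}$ and vanishes on the orthogonal complement of these vectors. By (5), $Z\phi(x)=\tau h(\varphi(s))$ for fresh $x$, and $ZZ^\top=(m\tau^2/\kappa)G$.

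By (10), $W=O^\top D^{r/2}$ for an orthogonal $O$. Hence $\Gamma=WW^\top=O^\top D^rO$ satisfies
$$ZZ^\top=\Gamma(\Gamma^{1/r}-\beta I),\qquad\Gamma\succeq\beta^rI .$$
By the definitions of $b$ and $\psi$, this means $\Gamma=(m\tau^2/\kappa)^\theta\psi(G)$. Lemma 6 follows from $\hat f(x)=\tau W^{-1}h(\varphi(s))$.

This computation holds for any positive definite training Gram matrix, and its result is continuous in the kernel values. The error event is closed. The upper bounds of Section 4 therefore also hold for the limit superior of the error as the noise dimension $d$ tends to infinity.

**The geometry.** Let $\Psi=\psi(G)/\psi(1)$. Since $W=\Gamma^{1/2}O^\top$, the vectors $\mu_c$ and $w_c$ are fixed multiples of $O\Psi^{-1/2}Je_c$ and $O\Psi^{1/2}Je_c$. By (6), $\psi(t)/t^\theta$ is decreasing, so $G^\theta\preceq\Psi\preceq I$. For $0<y\le1$, both $(y^{1/2}-1)^2$ and $(y^{-1/2}-1)^2$ are at most $y^{-1}-1$. Both averages in part 2 are therefore at most
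$$\frac{\operatorname{tr}(G^{-\theta}-I)}l\le\frac{(1+1/\gamma)^\theta\operatorname{tr}(I-G)}l .$$
By (5), $\operatorname{tr}(I-G)\le\operatorname{tr}\mathbf K(\mathbf K+\kappa I)^{-1}$. This trace does not decrease when a class is added, so its expectation is at most $d_{\rm eff}$. $\blacksquare$

## Appendix B. Proofs of Lemmas 7 and 8

**Proof of Lemma 7.** Since $G\preceq I$, we have $\psi(G)\succeq G^\theta\succeq G$. This gives the first inequality. Since $a_c$ is constant within each class, $\Omega_a(g_a)\ge\langle g_a,(\hat\Sigma_W+\gamma)g_a\rangle$. The Cauchy–Schwarz inequality then gives $\langle g_a,z\rangle^2\le(a^\top Ga/l)\,Q_W(z)$ for every $a$, which is the second inequality.

For the third, choose a unit vector $w$ with $\langle w,A^*z\rangle=\|A^*z\|$. Let $g$ be $\langle w,f^*\rangle$ minus its mean over the source signals. Then $\|g\|\le R$ and $\langle g,z\rangle=\|A^*z\|$.

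Let $a_c$ be the empirical mean of $g$ on class $c$. Then $a\in U$, $|a|\le1$ and $\Omega_a(g)\le\hat\varepsilon$. By (4),
$$a^\top Ga/l\le\hat\varepsilon,\qquad|\langle g-g_a,z\rangle|\le\sqrt{\hat\varepsilon\,Q(z)}.$$
By (6) and Hölder's inequality in an eigenbasis of $G$,
$$a^\top\psi(G)a/l\le(2b)^r|a|^2+2^\theta|a|^{2(1-\theta)}(a^\top Ga/l)^\theta\le\hat\eta .$$
Hence $|\langle g_a,z\rangle|\le\sqrt{\hat\eta}\,\|z\|_f$. Adding the two bounds finishes the proof. $\blacksquare$

**Proof of Lemma 8.** Number the new class $l+1$. For $T=X$, put $B_c=\frac1N\sum_i\varphi(s_{ci})^{\otimes2}$. For $T=X^W$, use the same sum with each vector centered at its class mean. Define
$$L_c=\operatorname{tr}B_c\Big(\sum_{c'\le l+1}B_{c'}+\gamma\Big)^{-1}.$$
In the first case $\sum_cL_c=\hat d$. Centering decreases each $B_c$, so $\sum_cL_c\le\hat d$ in both cases.

Let $\nu_i$ be the eigenvalues of $S^{-1/2}B_{l+1}S^{-1/2}$, where $S=\sum_{c\le l}B_c+\gamma$. They sum to $T$, and so
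$$L_{l+1}=\sum_i\frac{\nu_i}{1+\nu_i}\ge\frac T{1+T}\ge\frac12\min(T,1).$$
For any nonnegative symmetric function $\omega$ of the $l+1$ class samples, exchangeability now gives
$$\mathbb E[\omega\min(T,1)]\le\frac{2\,\mathbb E[\omega\hat d\,]}{l+1}.$$
The choice $\omega=1$ proves the first claim.

For the second, let $\varepsilon_+$ be $\gamma R^2$ plus $1/l$ times the sum of the empirical variances of $f^*$ over all $l+1$ classes. Then $\varepsilon_+\ge\hat\varepsilon$ and $\mathbb E\varepsilon_+\le\gamma R^2+2v$. Take $\omega=(2b)^r+(2\varepsilon_+)^\theta\ge\hat\eta$. Hölder's inequality with exponents $1/\theta$ and $r+1$ gives $\mathbb E[\omega\hat d\,]\le\eta\,d_{\rm eff}$. $\blacksquare$

## Appendix C. Proof of Corollary 4

**The kernel.** We use the standard recursion for the ReLU tangent kernel (see Bietti and Bach, 2021). Let $k_0(t)=\frac12+\frac1\pi\arcsin t$, and let $k_1$ be its antiderivative with $k_1(0)=1/\pi$. Put $A_1=B_1=t$ and
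$$A_{j+1}=k_1(A_j),\qquad B_{j+1}=B_j\,k_0(A_j)+A_{j+1}.$$
Then $\vartheta_q=B_q/q$, and all these functions have nonnegative Taylor coefficients.

Since $k_1''=1/(\pi\sqrt{1-t^2})$, the coefficient of $t^{2i}$ in $k_1$ is at least $ci^{-3}$ for $i\ge1$. Coefficientwise, $A_3=k_1\circ k_1$ therefore dominates $ci^{-3}(1/\pi+t/2)^{2i}$, and $A_{j+1}$ dominates $A_j/2$. So for $q\ge3$ we have $\vartheta_q(t)=\sum_i\alpha_it^i$ with $\sum_i\alpha_i=1$ and $\alpha_i\ge c_1^{i+1}$ for some $c_1>0$. It follows that every monomial of degree $i$ lies in $\mathcal H$, with norm at most $(\alpha_i\rho^i)^{-1/2}\le C^{i+1}$.

**The effective dimension.** The terms of $K$ of degree at most $j$ form a kernel of rank at most $(j+1)^{d_0}$. The remaining terms sum to at most $\rho^j$ on the diagonal. Hence
$$\hat d\le(j+1)^{d_0}+2N\rho^j/\kappa,$$
and choosing $j$ of order $\log N$ gives $\hat d=O(\log^{d_0}N)$. Likewise, the eigenvalues of $\Sigma$ after the first $(j+1)^{d_0}$ sum to at most $\rho^j$. So $\operatorname{tr}\Sigma^\theta<\infty$ for every $\mathcal D$. The choice $\beta=1/l$ satisfies the condition of Theorem 3 and gives $b^r=O(\gamma^\theta)$.

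**The bounds.** Part 2 is Theorem 2 with $f^*=F$ and $v=0$. If $lm<\kappa R^2$, it is trivial for large enough $C$.

For part 1, scale $F$ so that $\|F\|\le1/2$, and extend it smoothly to $[-1,1]^{d_0}$. Let $F_j$ be its Chebyshev expansion, truncated at degree $j$ in each variable. The uniform error $\delta_j$ decays faster than every power of $j$. The absolute values of the monomial coefficients of $F_j$ sum to at most $C^j$. For large $j$, therefore, $F_j$ is a comparator with $v\le\delta_j^2$ and $R\le C_2^j$.

Take $j=\lfloor c\log N\rfloor$ with $c$ so small that $R^2\le\sqrt N$. Then $d_{\rm eff}\,\eta\to0$ and $d_{\rm eff}/l\to0$. Theorem 2 bounds the limit superior of the error by $(k-1)\pi_F(2\Lambda)$, where $\pi_F$ is the collision probability of $F$. Now let $\Lambda\to0$. $\blacksquare$

## Appendix D. Proof of Theorem 5

**Common estimates.** In the linear example,
$$\Sigma=\tfrac13\operatorname{diag}\big(1,\ \tfrac1{12}+v,\ \tfrac1{2M}I\big),\qquad\Sigma_W=\tfrac13\operatorname{diag}\big(0,\ v,\ \tfrac1{4M}I\big).$$
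The matrix $\hat B=\mathrm{Avg}_c\,\bar\varphi_c^{\otimes2}$ has mean at least $\mathbb E\,\mu_\varphi(P)^{\otimes2}\succeq\Sigma/4$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). An average of $l$ i.i.d. positive semidefinite $p\times p$ matrices with mean $I$ and norm at most $L$ has its spectrum in $[\frac12,2]$ with probability at least $1-2pe^{-l/(8L)}$. Each of $\hat\Sigma,\hat B,\hat\Sigma_W$ is such an average with $L=O(M)$, after whitening on the range of its mean. So with probability at least $0.9$,
$$\Sigma/2\preceq\hat\Sigma+\gamma\preceq3\Sigma,\qquad\hat B\succeq\Sigma/8,\qquad\hat\Sigma_W\succeq\Sigma_W/4 .$$
We work on this event.

Let $z\perp\mathbf 1$ and $g=(\hat\Sigma+\gamma)^{-1}z$, and put $\bar\varphi=\mathrm{Avg}_c\,\bar\varphi_c=\hat\Sigma\mathbf 1$. Since $g_a=(\hat\Sigma+\gamma)^{-1}\mathrm{Avg}_c\,a_c\bar\varphi_c$, we have
$$l\|h(z)\|^2=\langle g,\hat Bg\rangle-\langle g,\bar\varphi\rangle^2 .$$
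The first term lies between $Q(z)/24$ and $Q(z)$. The second equals $\gamma^2\langle g,\mathbf 1\rangle^2\le3\gamma Q(z)\le Q(z)/48$. Therefore
$$\tfrac1{144}\langle z,\Sigma^{-1}z\rangle\le l\|h(z)\|^2\le2\langle z,\Sigma^{-1}z\rangle.\tag{11}$$
Let $e$ be the unit vector of the coordinate $u$, and let $e'$ be that of any background coordinate. Then $l\|h(e)\|^2\le72$ and $l\|h(e')\|^2\ge M/24$.

With probability $1/8$, the query and the support point of class 2 have no background, while the support point of class 1 has one. In that case $\sqrt3z_1=t_1e\pm e'$ and $\sqrt3z_2=t_2e$, with $|t_1|,|t_2|\le2$. The rule errs if the squared feature length of $e'$ exceeds 16 times that of $e$. Since $0.9/8>1/10$, it suffices to verify this condition in each case.

**(a)** Since $\eta\le1$, (6) gives $\psi(1)\le3$, and so $\|e'\|_f^2\ge M/72$. By Lemma 7,
$$l\,\langle h(e),G^{-1}h(e)\rangle\le Q_W(e)\le\frac{48}{4v+24\gamma}.$$
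Hölder's inequality and (6) give $\|e\|_f^2\le72/\max\big(b^r,(4v+24\gamma)^\theta\big)\le72(2^r+1)/\eta$. The condition holds when $M\eta\ge C$.

**(b)** With a frozen head, the convergence argument of Appendix A still applies, and the features are a multiple of $h$. The ratio of squared lengths is at least $M/1728$.

**(c)** Now $\gamma=0$ and $\hat\Sigma$ is invertible, so the loss is a strongly convex quadratic in $Z=WA$. The argument of Appendix A, applied to the loss minus its minimum, shows that $Z$ converges to the least-squares solution $h$. By (10) with $r=1$,
$$A^\top A=\chi(Z^\top Z),\qquad\chi(t)=\tfrac12\big(\sqrt{\beta^2+4t}-\beta\big).$$
The function $\chi$ is concave and operator monotone, and $\chi(\lambda t)\ge\sqrt\lambda\,\chi(t)$ for $\lambda\ge1$. By concavity, $\|Ae\|^2\le\chi(72/l)$.

We have $Z\bar\varphi=0$, and $w-\langle w,\mathbf 1\rangle\bar\varphi\perp\mathbf 1$ for every $w$. Applying (11) to this vector gives
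$$Z^\top Z\succeq\frac M{24l}\,(e'')^{\otimes2},\qquad e''=e'-\langle\bar\varphi,e'\rangle\mathbf 1 .$$
Here $\langle e'',e'\rangle=1$ and $1\le\|e''\|^2\le2$. Operator monotonicity yields $\|Ae'\|^2\ge\frac12\chi(M/(24l))$. For $M\ge1728$, the ratio of squared lengths is at least $\frac12\sqrt{M/1728}$.

**The ReLU kernel.** Let $\mathcal D$ be uniform over $t$ classes with disjoint finite supports. Each class puts mass $1/2$ on one core point and spreads the rest equally over $m+1$ variants. Polynomials interpolate every function on a finite set, so Theorem 3 gives the claim for the trained head.

For the same reason, the Gram matrix $\mathbf K_0$ of the support is invertible. Let $\hat p_c$ be the empirical distribution of source class $c$, and let $\hat p=\mathrm{Avg}_c\,\hat p_c$. On the support,
$$g_a=\big(\operatorname{diag}\hat p+\gamma\mathbf K_0^{-1}\big)^{-1}\mathrm{Avg}_c\,a_c\hat p_c .$$
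For $s\ne s'$, the law of large numbers shows that $l\|h(\varphi(s)-\varphi(s'))\|^2$ converges almost surely to the variance of $\hat p_1(s)/\bar P(s)-\hat p_1(s')/\bar P(s')$. This variance is
$$\Big(1-\frac1m\Big)\,2t\;\mathbb I[s,s'\text{ lie in different classes}]+\frac1m\Big(\frac1{\bar P(s)}+\frac1{\bar P(s')}\Big).$$
It equals $2t(m+1)/m$ for two distinct cores, and $2t(m+2)/m$ for a core and one of its own variants. With a frozen head and large $l$, the rule therefore errs when the query and the support point of class 2 are cores and the support point of class 1 is a variant. This event has probability $1/8$. $\blacksquare$
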